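# A Short Proof of the Huo–Smith Performance Bound for Local Tangent Space Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huo and Smith bounded the angle between the true parametrization of noisy manifold data and the output of local tangent space alignment (LTSA). We give a short proof of their bound, with the same explicit constant, that quotes no perturbation theorem. The geometry enters through a single estimate on the distances between neighbors. The rest is one elementary inequality, applied once to each step of the algorithm. The proof also replaces the inverse spectral gap in the bound by its square root.

*Key words:* manifold learning, dimension reduction, local tangent space alignment (LTSA), principal angles, classical scaling

## 1 Introduction

Manifold learning algorithms try to recover low-dimensional parameters $x_j$ from observations $y_j=f(x_j)+\varepsilon_j$, where the smooth map $f$ is unknown. LTSA (Zhang and Zha, 2004) extracts principal components in each neighborhood and then aligns them by solving one global eigenvalue problem.

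Huo and Smith (2006, Theorem 3.9) proved a worst-case guarantee for this procedure. Let $\mathcal R(X)$ and $\mathcal R(\widetilde X)$ be the subspaces spanned by the true and the computed coordinates. Their theorem states that

$$
\|\tan(\mathcal R(\widetilde X),\mathcal R(X))\|_2\le 4\cdot\frac{C_3\left(\frac{\sigma}{\tau}+\frac12C_1\tau\right)\left\|\sum_{i=1}^nS_i\right\|_\infty}{\ell_{\min}} \tag{1.1}
$$

in the regime where the neighborhood radius $\tau$ and the right-hand side tend to zero. Here $\sigma$ bounds the noise, $C_1$ bounds the second derivatives of $f$, $\|\sum_iS_i\|_\infty$ measures the overlap of the neighborhoods, and $\ell_{\min}$ is the spectral gap of the exact alignment matrix. Their proof expands $f$ about a point in each neighborhood and twice invokes a general theorem on invariant subspaces (Stewart and Sun, 1990, Theorem V.2.7).

Our contribution is a simpler proof of (1.1), which rests on two observations.

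1. LTSA sees a neighborhood only through its pairwise distances, and a smooth isometry barely changes short distances. Tangent spaces therefore need not be approximated.
2. Each step of LTSA selects the subspace on which some linear map is smallest, and the unperturbed map vanishes on the correct subspace. In this situation the triangle inequality is enough to bound the angle.

The argument proves slightly more: the ratio $\|\sum_iS_i\|_\infty/\ell_{\min}$, which is at least $1$, can be replaced by its square root.

Section 2 sets up the problem and Section 3 states the results. Section 4 gives an example, Section 5 discusses limitations and earlier work, and Section 6 concludes. The complete proof is in Appendix A. We abbreviate Huo and Smith (2006) as HS, and label each condition with its counterpart there.

## 2 Problem Statement

### 2.1 Model

We observe

$$
y_j=f(x_j)+\varepsilon_j\in\mathbb R^D,\qquad j=1,\dots,n,
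$$

where $f$ is twice differentiable on an open set $\Omega\subseteq\mathbb R^d$, $d<D$, and $n>d+1$. As in HS, the parameters are centered: $\sum_jx_j=0$. Put $X=(x_1,\dots,x_n)^T$. We write $\mathcal R(\cdot)$ for the column space, and $\|\cdot\|$ for the Euclidean norm and its operator norm.

Fix $k$ with $d<k\le n$. Let $P_i$ consist of the indices of $y_i$ and its $k-1$ nearest neighbors. Let $S_i\in\mathbb R^{n\times k}$ have as columns the standard basis vectors indexed by $P_i$, and set

$$
X_i=(x_1,\dots,x_n)S_i,\qquad Y_i=(y_1,\dots,y_n)S_i,\qquad m=\Big\|\sum_{i=1}^nS_i\Big\|_\infty .
$$

The $j$th row sum of $\sum_iS_i$ counts the sets $P_i$ that contain $j$, and $m$ is the largest such count. Hence

$$
\sum_{i=1}^n\|S_i^Tv\|^2\le m\|v\|^2\qquad(v\in\mathbb R^n). \tag{2.1}
$$

### 2.2 Isometry and Covering Conditions

**Condition 2.1 (Local Isometry; HS 2.1)** *At every $x_0\in\Omega$, $\|f(x)-f(x_0)\|=\|x-x_0\|+o(\|x-x_0\|)$ as $x\to x_0$.*

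**Condition 2.2 (Covering; HS 2.3 and 3.2)** *Each set $\{x_j:j\in P_i\}$ lies in a ball of radius at most $\tau$ contained in $\Omega$.*

### 2.3 A Metric on Subspaces

Let $K$ and $\widetilde K$ be subspaces of equal dimension, with orthogonal projectors $\Pi$ and $\widetilde\Pi$. Their largest principal angle $\theta=\theta(\widetilde K,K)\in[0,\pi/2]$ is given by

$$
\sin\theta=\max_{v\in\widetilde K,\ \|v\|=1}\operatorname{dist}(v,K),
$$

and $\|\tan(\widetilde K,K)\|_2=\tan\theta$. We use the standard fact

$$
\|\widetilde\Pi-\Pi\|\le\sin\theta, \tag{2.2}
$$

whose proof is recalled in Appendix A.1.

### 2.4 LTSA

Let $\bar P_k=I_k-\frac1k\mathbf 1_k\mathbf 1_k^T$ be the centering projector.

**Condition 2.3 (Local Rank; HS 2.5)** *Each $Y_i\bar P_k$ has rank at least $d$.*

We use the form of the algorithm analyzed in HS.

1. Let the rows of $\widetilde B_i\in\mathbb R^{d\times k}$ be $d$ leading orthonormal right singular vectors of $Y_i\bar P_k$. By Condition 2.3 they are orthogonal to $\mathbf 1_k$. Thus $\widetilde Q_i=\bar P_k-\widetilde B_i^T\widetilde B_i$ is an orthogonal projector that annihilates $\mathbf 1_k$.
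2. Form $\widetilde M=\sum_iS_i\widetilde Q_iS_i^T$ and discard its null vector $\mathbf 1_n$. The columns of the output $\widetilde X$ are orthonormal eigenvectors for the $d$ smallest eigenvalues of $\widetilde M$ on $\mathbf 1_n^\perp$.

Ties may be broken arbitrarily in either step.

## 3 Perturbation Analysis

Both the local step (Section 3.1) and the global step (Section 3.2) are handled by the following inequality.

**Lemma 3.1** *Let $A,\widetilde A:H\to H'$ be linear maps between Euclidean spaces. Suppose that $A$ vanishes on an $r$-dimensional subspace $K$, and that $\|Aw\|\ge\gamma\|w\|$ for all $w\in H$ orthogonal to $K$, where $\gamma>0$. Let $\widetilde K$ be spanned by orthonormal eigenvectors for the $r$ smallest eigenvalues of $\widetilde A^T\widetilde A$. Then*

$$
\sin\theta(\widetilde K,K)\le 2\|\widetilde A-A\|/\gamma .
$$

The lemma is proved in Appendix A.2. It has no smallness hypothesis.

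### 3.1 Local Coordinates

**Condition 3.2 (Regularity; HS 3.1)** *All second partial derivatives of all components of $f$ are at most $C_1$ in absolute value.*

**Condition 3.3 (Error Bound; HS 3.5)** *For every $j$, $\|\varepsilon_j\|_\infty\le\sigma$.*

Curvature and noise enter the analysis only through the distortion of squared distances between neighbors,

$$
\omega=\max_i\max_{a,b\in P_i}\Big|\,\|y_a-y_b\|^2-\|x_a-x_b\|^2\Big| .
$$

**Lemma 3.4** *Under Conditions 2.1, 2.2, 3.2 and 3.3,*

$$
\omega\le 8\sqrt D\,\sigma\tau+4D\sigma^2+\tfrac43d^2DC_1^2\tau^4 .
$$

Appendix A.3 contains the proof.

**Condition 3.5 (Local Spread; HS 3.4)** *There is a constant $C_2>0$ such that the $d$th singular value of every $X_i\bar P_k$ is at least $C_2\tau$.*

Let the rows of $B_i\in\mathbb R^{d\times k}$ be an orthonormal basis of the row space of $X_i\bar P_k$, and put $Q_i=\bar P_k-B_i^TB_i$. This is the orthogonal projector whose kernel is spanned by $\mathbf 1_k$ and the columns of $X_i^T$.

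**Theorem 3.6** *Under Conditions 2.3 and 3.5, for every $i$,*

$$
\|\widetilde Q_i-Q_i\|\le\frac{k\omega}{C_2^2\tau^2}.
$$

This is Lemma 3.1 applied to the local Gram matrices; see Appendix A.4.

### 3.2 Global Alignment

The exact alignment matrix, called $M_n$ in HS, is $M=\sum_iS_iQ_iS_i^T$. Define

$$
\ell_{\min}=\min\{v^TMv:\ \|v\|=1,\ v\perp\mathbf 1_n,\ v\perp\mathcal R(X)\},\qquad \eta=\frac\sigma\tau+\frac12C_1\tau .
$$

Since the $Q_i$ are orthogonal projectors, (2.1) gives

$$
\ell_{\min}\le m. \tag{3.1}
$$

**Condition 3.7 (Global Gap; HS 3.8)** *We have $\ell_{\min}>0$, and $\eta m/\ell_{\min}\to0$ as $\tau\to0$, with the constants $d,D,k,C_1,C_2$ held fixed.*

A second application of Lemma 3.1, in Appendix A.5, gives a bound that is valid for every sample.

**Theorem 3.8** *Under Conditions 2.3 and 3.5, if $\ell_{\min}>0$, then*

$$
\sin\theta(\mathcal R(\widetilde X),\mathcal R(X))\le\frac{2k\omega}{C_2^2\tau^2}\sqrt{\frac m{\ell_{\min}}}.
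$$

Substituting Lemma 3.4 (Appendix A.6) yields the main theorem. The constant $C_3$ below is the explicit one in Appendix A.3 of HS.

**Theorem 3.9 (Main Theorem)** *Assume Conditions 2.1–2.3, 3.2, 3.3, 3.5 and 3.7, and let $C_3=8k\sqrt D/C_2^2$. For all sufficiently small $\tau$,*

$$
\|\tan(\mathcal R(\widetilde X),\mathcal R(X))\|_2\le4C_3\eta\sqrt{\frac m{\ell_{\min}}}\le 4C_3\eta\,\frac m{\ell_{\min}}. \tag{3.2}
$$

*More precisely, (3.2) holds without Condition 3.7 whenever $\ell_{\min}>0$ and*

$$
d^2\sqrt D\,\eta\le\tfrac12,\qquad C_3\eta\sqrt{m/\ell_{\min}}\le\tfrac14. \tag{3.3}
$$

The outer inequality in (3.2) is exactly (1.1). The uniform bound on $m$ assumed in HS (their Condition 3.7) is not needed.

## 4 An Illustrative Example

A rolled sheet shows why it pays to work with distances. Let $u=\mathbf 1_d/\sqrt d$, let the columns of $U$ be an orthonormal basis of $u^\perp$, and put

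$$
f(x)=\big(\cos(u^Tx),\ \sin(u^Tx),\ U^Tx\big)\in\mathbb R^{d+1}.
$$

This map satisfies Conditions 2.1 and 3.2 with $C_1=1/d$.

Between $0$ and $tu$, the first component departs from its linear approximation by $1-\cos t\sim\frac12dC_1t^2$. The Taylor estimate in Appendix A.3 of HS omits this factor $d$. Restoring it would only enlarge their constant, and Theorem 3.9 shows that their stated constant is nevertheless correct.

The squared distance between the same two points changes by only $t^2-(2-2\cos t)\sim t^4/12$. Relative to the scale of the neighborhood, the linear approximation errs at order $t$, whereas the distances err at order $t^2$. Taking $t=2\tau$ also shows that the curvature term of Lemma 3.4 is asymptotically sharp up to the factor $D$.

## 5 Discussion

### 5.1 Open Questions

Theorem 3.9 inherits a limitation of the original result: the gap $\ell_{\min}$ may be very small. To see this, let $q_j=\|x_j\|^2$. On a ball of radius $\tau$, the function $\|x\|^2$ is within $\tau^2$ of an affine function, so $q^TMq\le nk\tau^4$. Suppose that the squared distance from $q$ to $\mathcal R((\mathbf 1_n,X))$ is at least $cn$ for a fixed $c>0$, as it is for samples spread evenly over a fixed domain. Then $\ell_{\min}\le k\tau^4/c$. For fixed $C_1>0$, both Condition 3.7 and (3.3) then fail as $\tau\to0$.

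A consistency theorem for such samples therefore needs further arguments, which we do not attempt. Lower bounds on the gap are studied by Li, Li and Ye (2007).

### 5.2 Relation with Existing Works

The theorem and its division into a local and a global step are due to HS. Later accounts are Smith, Huo and Zha (2008) and Huo and Smith (2009). Ye, Zha and Li (2007) characterize the null space of the alignment matrix, and Zha and Zhang (2009) study its perturbation, again through the theory of invariant subspaces. Our step-by-step comparison is with the 2006 text.

At each of its two stages, that proof partitions a perturbation into blocks, estimates three block norms, verifies a separation hypothesis, and calls Theorem V.2.7 of Stewart and Sun (1990). That theorem in turn requires solving a quadratic matrix equation. Here Lemma 3.1 replaces all of this, and each application needs one norm estimate.

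One could also shorten the original proof by quoting Wedin (1972) for the local step and Davis and Kahan (1970) for $\widetilde M-M$. That route imports two perturbation theorems, keeps the Taylor estimate with its factor $d$, and yields $m/\ell_{\min}$. Appendix A needs nothing beyond calculus and the spectral theorem.

The individual ingredients have precedents.

- Lemma 3.1 is an easy null-space form of the $\sin\theta$ theorems just cited, and we claim no novelty for the inequality. Versions with a factor $2$ and only the unperturbed gap appear in Yu, Wang and Samworth (2015) and Duchi et al. (2022, Theorem 2.1).
- Identity (A.1) is the double centering of classical scaling (Torgerson, 1958; Gower, 1966). Yang (2008) applies scaling to local patches before aligning them.
- Comparing chords with arcs and then perturbing classical scaling is familiar from the analysis of Isomap (Bernstein et al., 2000; Arias-Castro, Javanmard and Pelletier, 2020).
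- The LTSA objective is written as a sum of squares by Zhang and Zha (2004) and by Goldberg et al. (2008).

What we add is their combination into a proof of (1.1). The local step is run on distances, and the global step on a factor of the alignment matrix. The latter choice produces the square root.

## 6 Conclusion

The Huo–Smith bound follows from one estimate on distances and two uses of one elementary inequality. This proof keeps the original constant, makes the required smallness explicit, and improves the dependence on the spectral gap.

## A Proofs

### A.1 Proof of the Standard Fact (2.2)

Let the columns of $U$ and $\widetilde U$ be orthonormal bases of $K$ and $\widetilde K$. Then $\cos\theta$ is the least singular value of the square matrix $U^T\widetilde U$. Transposing shows that $\theta$ is symmetric in the two subspaces, so

$$
\|(I-\Pi)\widetilde\Pi\|=\|\Pi(I-\widetilde\Pi)\|=\sin\theta .
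$$

In the decomposition $(\widetilde\Pi-\Pi)v=(I-\Pi)\widetilde\Pi v-\Pi(I-\widetilde\Pi)v$, the two terms are orthogonal. Their norms are at most $\sin\theta\,\|\widetilde\Pi v\|$ and $\sin\theta\,\|(I-\widetilde\Pi)v\|$. Adding the squares gives (2.2). ∎

### A.2 Proof of Lemma 3.1

Put $\epsilon=\|\widetilde A-A\|$. Let $v_1,\dots,v_r$ be the eigenvectors that span $\widetilde K$, with eigenvalues $\lambda_1\le\dots\le\lambda_r$. Since $\dim K=r$, some unit vector $u\in K$ is orthogonal to $v_1,\dots,v_{r-1}$. As $Au=0$, we get $\sqrt{\lambda_r}\le\|\widetilde Au\|\le\epsilon$. Hence every unit vector $v\in\widetilde K$ satisfies

$$
\gamma\operatorname{dist}(v,K)\le\|Av\|\le\|\widetilde Av\|+\epsilon\le\sqrt{\lambda_r}+\epsilon\le2\epsilon.\qquad∎
$$

### A.3 Proof of Lemma 3.4

Fix $a,b\in P_i$, and put $h=x_b-x_a$ and $g(t)=f(x_a+th)$. By Condition 2.2, $g$ is defined on $[0,1]$ and $\|h\|\le2\tau$. Condition 2.1 gives $\|g'(t)\|=\|h\|$. Each component of $g''$ is at most $C_1\|h\|_1^2\le dC_1\|h\|^2$ in absolute value, so $\|g''\|\le L:=4d\sqrt D\,C_1\tau^2$.

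The chord $c=f(x_b)-f(x_a)$ is the mean of $g'$ over $[0,1]$. The loss in squared length is therefore the variance of $g'$:

$$
0\le\|h\|^2-\|c\|^2=\int_0^1\|g'(t)-c\|^2dt\le\int_0^1\|g'(t)-g'(\tfrac12)\|^2dt\le\frac{L^2}{12}.
$$

Here we used that the mean minimizes the mean squared deviation, and that $\|g'(t)-g'(\frac12)\|\le L|t-\frac12|$.

Finally, $y_b-y_a=c+e$ with $\|c\|\le2\tau$ and $\|e\|\le2\sqrt D\,\sigma$. Thus

$$
\big|\,\|y_b-y_a\|^2-\|c\|^2\big|\le2\|c\|\|e\|+\|e\|^2\le8\sqrt D\,\sigma\tau+4D\sigma^2 .
$$

Adding the two estimates proves the lemma. ∎

### A.4 Proof of Theorem 3.6

Let $G=\bar P_kX_i^TX_i\bar P_k$ and $\widetilde G=\bar P_kY_i^TY_i\bar P_k$. Let $\Delta$ be the $k\times k$ matrix with entries $\|y_a-y_b\|^2-\|x_a-x_b\|^2$ for $a,b\in P_i$. When the squares are expanded, centering on both sides removes the terms that depend on only one index. Therefore

$$
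\widetilde G-G=-\tfrac12\bar P_k\Delta\bar P_k, \tag{A.1}
$$

and $\|\widetilde G-G\|\le\frac12\|\Delta\|_F\le\frac12k\omega$.

Apply Lemma 3.1 to $A=G$ and $\widetilde A=\widetilde G$, with $r=k-d$ and $K=\ker B_i$. Condition 3.5 allows $\gamma=C_2^2\tau^2$. The rows of $\widetilde B_i$ are $d$ leading eigenvectors of the positive semidefinite matrix $\widetilde G$, so we may take $\widetilde K=\ker\widetilde B_i$. The projectors onto $\widetilde K$ and $K$ differ by $\widetilde Q_i-Q_i$, and (2.2) gives the claim. ∎

### A.5 Proof of Theorem 3.8

On $H=\mathbf 1_n^\perp$, define two maps into $\mathbb R^{nk}$ by

$$
Av=(Q_iS_i^Tv)_{i=1}^n,\qquad\widetilde Av=(\widetilde Q_iS_i^Tv)_{i=1}^n .
$$

Then $\|Av\|^2=v^TMv$ and $\|\widetilde Av\|^2=v^T\widetilde Mv$. By Theorem 3.6 and (2.1),

$$
\|\widetilde A-A\|\le\frac{k\omega}{C_2^2\tau^2}\sqrt m .
$$

The subspace $K=\mathcal R(X)\subseteq H$ has dimension $d$ by Condition 3.5, and $A$ vanishes on it because $Q_iS_i^TX=Q_iX_i^T=0$. By the definitions of $\ell_{\min}$ and $\widetilde X$, Lemma 3.1 applies with $\gamma=\sqrt{\ell_{\min}}$ and $\widetilde K=\mathcal R(\widetilde X)$. This gives the claim. ∎

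### A.6 Proof of Theorem 3.9

Assume (3.3), and write $\beta=C_3\eta\sqrt{m/\ell_{\min}}$ and $\theta=\theta(\mathcal R(\widetilde X),\mathcal R(X))$. Lemma 3.4 and the first inequality in (3.3) give

$$
\frac\omega{\tau^2}\le8\sqrt D\,\eta+\tfrac{16}3d^2D\eta^2\le\tfrac43\cdot8\sqrt D\,\eta .
$$

By Theorem 3.8, $\sin\theta\le\frac83\beta\le\frac23$. Hence $\cos\theta\ge\frac23$ and $\tan\theta\le4\beta$, which is the first inequality in (3.2). The second follows from (3.1).

By (3.1) again, $\eta\le\eta\sqrt{m/\ell_{\min}}\le\eta m/\ell_{\min}$. Condition 3.7 therefore implies (3.3) for all sufficiently small $\tau$. ∎
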